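\documentclass[12pt,reqno]{amsproc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sk}{\mathsf{k}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\hel}{\mathsf{h}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\lab}{lab}

\begin{document}

\title{Recovering Maps on Homotopy Groups from Sparse Random Samples}
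\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The homotopy class of a $\kappa$-Lipschitz map on a closed $k$-manifold can be reconstructed from its values at $O(\kappa^k\log\kappa)$ random points. We ask when polynomially fewer points determine the induced map on a homotopy group, the domain and the simply connected target being known. Suppose that the target is formal with infinite $\pi_d$, and take a $d$-sphere in the domain which is detected by a map to $S^d$. We prove that its image in rational homotopy can be so recovered if and only if $k$ exceeds twice Gromov's distortion exponent. For wedges of spheres of equal dimension we find the exact exponent of $\kappa$. For example, the Hopf invariant of a map from a $k$-manifold $S^3\times\cZ$ to $S^2$ costs $\kappa^{k+o(1)}$ samples if $k\le 8$, order $\kappa^{26/3}$ if $k=9$, and order $\kappa^{5k/6+1}$ if $k\ge10$. No polynomial saving is possible for an invariant which separates two rationally homotopic maps. The lower bounds come from a random, local version of Manin's shadowing principle.
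\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A nonlinear process is often known only through finitely many pairs of inputs and outputs. Topological methods describe such a process by the homomorphisms it induces on homology and homotopy groups. These carry far less information than the process itself, so one hopes that they can be learned from far less data. The basic guarantee is due to Ferry, Mischaikow and Nanda, who built on the manifold reconstruction theorem of Niyogi, Smale and Weinberger \cite{NSW}. We record its dependence on the Lipschitz constant.

\begin{thm}[{\cite[Thm.~1.2]{FMN}}]\label{thm:fmn}
Let $\cX$ and $\cY$ be compact submanifolds of Euclidean spaces, with $\dim\cX=k$. The homotopy class of a $\kappa$-Lipschitz map $f:\cX\to\cY$ can be reconstructed, with probability at least $1-\delta$, from a sample of $\cY$ and the values of $f$ at $O(\kappa^k\log(\kappa/\delta))$ independent uniform points of $\cX$.
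\end{thm}

A sample of this size covers $\cX$ at scale $1/\kappa$, and so determines $f$ itself up to a small uniform error. The theorem therefore leaves open whether the induced maps are any cheaper than the function. We show that on higher homotopy groups they can be, and that the answer is governed by quantitative homotopy theory.

Throughout, $\cX\subset\R^D$ is a closed connected smooth $k$-manifold and $\cY$ is a finite \emph{simply connected} simplicial complex. Up to bi-Lipschitz homeomorphism, this includes all compact simply connected Riemannian manifolds. An \emph{invariant} is a function $\cI$ on the set of homotopy classes $[\cX,\cY]$.

\begin{defn}
The \emph{sample complexity} $N_\cI(\kappa)$ is the least $n$ for which some estimator has the following property. For every $\kappa$-Lipschitz $f:\cX\to\cY$, given $n$ independent uniform points of $\cX$ and their images under $f$, it returns $\cI(f)$ with probability at least $2/3$. For $d\ge2$ and $\xi\in\pi_d(\cX)$, we write $N_\xi$ for the sample complexity of $f_*\xi\in\pi_d(\cY)\otimes\Q$.
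\end{defn}

The estimator may use $\kappa$ and, unlike that of \cite{FMN}, the spaces $\cX$ and $\cY$. Asymptotic notation refers to $\kappa\to\infty$ with all other data fixed. A majority vote raises the confidence to $1-\delta$ at the cost of a factor $O(\log(1/\delta))$. As in Theorem~\ref{thm:fmn}, we always have $N_\cI(\kappa)=O(\kappa^k\log\kappa)$, since uniformly close maps to $\cY$ are homotopic.

Call $\xi\in\pi_d(\cX)$ \emph{split} if $g_*\xi\neq0$ for some map $g:\cX\to S^d$. The first factor of a product $S^d\times\cZ$ is an example. Following Gromov \cite{Gromov}, fix a norm on $\pi_d(\cY)\otimes\R$ and define the \emph{distortion exponent} of an infinite group $\pi_d(\cY)$ by
\[
a=\limsup_{L\to\infty}\frac{\log\max\{\|\beta\| : \beta\in\pi_d(\cY)\text{ has an $L$-Lipschitz representative}\}}{\log L}.
\]
It equals $d$ for $\pi_d(S^d)$ and $4$ for $\pi_3(S^2)$. Our main result concerns targets which are formal in the sense of rational homotopy theory. These include spheres, compact symmetric spaces and compact K\"ahler manifolds.

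\begin{thm}\label{thm:main}
Let $\cY$ be formal, let $\pi_d(\cY)$ be infinite with distortion exponent $a$, and let $\xi\in\pi_d(\cX)$ be split.
\begin{enumerate}
\item If $k\le 2a$, then $N_\xi(\kappa)=\kappa^{k+o(1)}$.
\item If $k>2a$, then $N_\xi(\kappa)=O(\kappa^{k-\gamma})$ with $\gamma=(k-2a)/(2a-d+1)>0$.
\end{enumerate}
\end{thm}

In the second case the balls of radius $1/\kappa$ about the sample points form, with high probability, clusters of bounded cardinality. No essential sphere in $\cX$ is covered, and yet $f_*\xi$ is recovered exactly. For many targets we can determine the optimal rate.

\begin{thm}\label{thm:sharp}
Let $s\ge2$, $m\ge1$ and $d=m(s-1)+1$. Let $\cY$ be $(s-1)$-connected, not necessarily formal, let $\xi\in\pi_d(\cX)$, and set
\[
\gamma=\frac1{s+1}\min\Big\{k-2ms,\ \frac{k-2d}{m}\Big\}.
\]
\begin{enumerate}
\item If $k>2ms$, then $N_\xi(\kappa)=O(\kappa^{k-\gamma})$.
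\item Suppose that $\xi$ is split and that some iterated Whitehead product of $m$ elements of $\pi_s(\cY)$ has infinite order. Then $N_\xi(\kappa)\asymp\kappa^{k-\gamma}$ if $k>2ms$, and $N_\xi(\kappa)=\kappa^{k+o(1)}$ otherwise.
\end{enumerate}
\end{thm}

Part (2) applies to every infinite homotopy group of a wedge of one or more $s$-spheres. Taking $s=m=2$ and $\cY=S^2$ gives the sample complexity of the Hopf invariant:
\[
\kappa^{k+o(1)}\quad(3\le k\le8),\qquad \Theta(\kappa^{26/3})\quad(k=9),\qquad \Theta(\kappa^{5k/6+1})\quad(k\ge10).
\]
With $s=2$, part (1) gives a polynomial saving for \emph{every} simply connected target as soon as $k>4d-4$. By part (2), this universal rate is attained for every $d$ by $S^2\vee S^2$ and by $(S^2\times S^2)\#(S^2\times S^2)$.

The next result shows that passing to rational coefficients is unavoidable, however large $k$ may be.

\begin{thm}\label{thm:torsion}
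If an invariant $\cI$ takes different values on two maps $\cX\to\cY$ which become homotopic after rationalizing $\cY$, then $N_\cI(\kappa)=\kappa^{k+o(1)}$.
\end{thm}

The simplest case of our arguments treats homology.

\begin{thm}\label{thm:homology}
Let $d\ge2$ and let $\cI(f)$ be the map induced on $H_d(-;\Q)$. If $k>2d$, then $N_\cI(\kappa)=O(\kappa^{d(k+2)/(d+1)})$. If some composite $\cX\to S^d\to\cY$ is nonzero on $H_d(-;\Q)$, then this order is exact for $k>2d$, and $N_\cI(\kappa)=\kappa^{k+o(1)}$ for $k\le2d$.
\end{thm}

All the upper bounds tolerate small bounded noise in the values of $f$. We do not determine the factors $\kappa^{o(1)}$, and we make no claims about running time.

The sampling theorems for maps in \cite{FMN,EJM,BEJM} require a dense sample. For the homology of an unknown manifold, sharp lower bounds appear in \cite{BRSW}, and Gorski \cite{Gorski} has recovered $H_1$ down to the percolation threshold. Lee and Maggs \cite{LM} study $U$-statistics of cochains at scales where the sampled complex has the right homotopy type. Our samples are polynomially sparser than in any of these regimes. The estimator applies the inverse probability weights of Horvitz and Thompson \cite{HT} to Chen's iterated integrals \cite{Chen}. Its reliance on rare coincidences has a precedent in the estimation of quadratic functionals \cite{BR}.

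The lower bounds start from Manin's shadowing principle \cite{Manin}, which turns bounded differential forms into Lipschitz maps by rounding cochains (see \cite{Hansen} for a proof along a Postnikov tower). We show that the rounding can be randomized so that, locally, the resulting map remembers the forms and nothing else about its homotopy class.

Section~\ref{sec:prelim} collects tools from rational homotopy theory and states this random shadowing lemma. The estimator is built in Section~\ref{sec:upper}. Section~\ref{sec:lower} proves Theorems~\ref{thm:main} and~\ref{thm:torsion}, and Section~\ref{sec:hide} completes the proofs of Theorems~\ref{thm:sharp} and~\ref{thm:homology}. The shadowing lemma is proved in Section~\ref{sec:shadow}.

\section{Periods and Models}\label{sec:prelim}

Standard references for this section are \cite{FHT,GM}. We write $A(K)$ for the algebra of real piecewise polynomial forms on a simplicial complex or simplicial set $K$. Constants $C,c>0$ may change from line to line. They never depend on $f$, on $\kappa$, or on the parameter $\nu$ below.

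\subsection{Subdivisions}

Given a smooth triangulation $K_1$ of $\cX$, let $K_\nu$ be its $\nu$-fold edgewise subdivision \cite{EG}. The simplices of $K_\nu$ are uniformly bi-Lipschitz to regular simplices of side $1/\nu$. If $x_i$ is a barycentric coordinate of $K_1$ and $j\in\Z$, then $\{x_i\ge j/\nu\}$ and $\{x_i\le j/\nu\}$ are subcomplexes of $K_\nu$.

\begin{lem}\label{lem:hull}
For fixed $R\ge1$ and large $\nu$, each nonempty $S\subset\cX$ of diameter at most $R/\nu$ lies in a contractible subcomplex of $K_\nu$ of diameter at most $CR/\nu$.
\end{lem}

\begin{proof}
Choose $R'\le CR$ so that each coordinate varies by at most $R'/\nu$ on $S$. Pick $x\in S$, and form $x'$ by transferring all coordinates of $x$ smaller than $(R'+1)/\nu$ to its largest coordinate. Let $B$ be the part of $\cX$ in the smallest coordinate box with corners in $\nu^{-1}\Z$ that contains $S\cup\{x'\}$. If $x_i'>0$, then the $i$-th coordinate is at least $1/\nu$ throughout $B$. So $x'$ belongs to every simplex of $K_1$ meeting $B$, and $B$ is star-shaped about $x'$.
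\end{proof}

\subsection{Periods}

Let $\Delta^r=\{0\le t_1\le\dots\le t_r\le\pi\}$. For $(\theta,t)\in S^{d-1}\times\Delta^r$, let $z_p(\theta,t)\in S^d$ be the point at distance $t_p$ from the south pole along the meridian $\theta$. Given forms $\omega_p\in A(\cY)$ of degrees at least $2$ with $\sum(\deg\omega_p-1)=d-1$, and a simplicial map $y$ from a smooth triangulation of $S^d$ to $\cY$, consider the iterated integral
\begin{equation}\label{eq:chen}
\int_{S^{d-1}\times\Delta^r}z_1^*y^*\omega_1\wedge\dots\wedge z_r^*y^*\omega_r .
\end{equation}
A combination of words $[\omega_1|\cdots|\omega_r]$ which is a cocycle in the bar construction of $A(\cY)$ yields, with the usual signs, a combination of these integrals depending only on the homotopy class of $y$. The resulting homomorphism $\pi_d(\cY)\to\R$ is a \emph{period}. By Chen's theorem and the Milnor--Moore theorem, every homomorphism $\pi_d(\cY)\to\R$ is a period \cite{Chen,Hain}.

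Let $\cP_\ell$ be the space of periods obtained from words of length at most $\ell$. This is the Eilenberg--Moore filtration, so
\begin{equation}\label{eq:EM}
\cP_\ell/\cP_{\ell-1}\text{ is naturally a subquotient of }\big(\widetilde H^*(\cY;\R)^{\otimes\ell}\big)^{d-1+\ell}.
\end{equation}
The \emph{length} of $\pi_d(\cY)$ is the least $m$ for which $\cP_m$ contains all periods. If $\cY$ is $(s-1)$-connected, then \eqref{eq:EM} gives $m(s-1)\le d-1$.

We need to know how many vertices a period looks at simultaneously. Whitney forms and Dupont's homotopy contract $A(K)$ onto the simplicial cochains $C^*(K)$. Homotopy transfer then gives an $A_\infty$ structure on $C^*(K)$ and an $A_\infty$ quasi-isomorphism with components
\[
W_j:C^*(K)^{\otimes j}\to A(K)
\]
of degree $1-j$; see \cite{CG}. The contraction commutes with face maps, degeneracies and permutations of vertices. Hence the multilinear maps $W_j$ commute with all simplicial maps.

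\begin{lem}\label{lem:words}
Let $\cY$ be $(s-1)$-connected. Each period in $\cP_m$ is a finite linear combination of integrals \eqref{eq:chen} of the following kind. There are cochains $c_1,\dots,c_\ell$ on $\cY$ of degrees $d_i\ge s$, where $\ell\le m$ and $\sum(d_i-1)=d-1$. They are divided into $r$ nonempty consecutive groups, and $\omega_p$ is the value of the appropriate $W_j$ on the $p$-th group.
\end{lem}

\begin{proof}
A second transfer gives an $A_\infty$ quasi-isomorphism $H^*(\cY;\R)\to C^*(\cY)$. The composite into $A(\cY)$ induces a quasi-isomorphism of bar constructions filtered by length. So each period in $\cP_m$ comes from a cocycle of length at most $m$ with letters in $\widetilde H^*(\cY;\R)$. These letters have degree at least $s$. The $j$-th component of an $A_\infty$ morphism merges $j$ such letters into one of degree at least $js+1-j\ge s$. The image of the cocycle is therefore a sum of words $[c_1|\cdots|c_\ell]$ as described, and applying the $W_j$ finishes the proof.
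\end{proof}

\subsection{Models}\label{ss:models}

Let $\cM=\Lambda(V_2\oplus\dots\oplus V_k)$ be the part of the real minimal model of $\cY$ generated in degrees at most $k$, where $V_j=\Hom(\pi_j(\cY),\R)$. A map $f:|K|\to\cY$ determines a homotopy class of differential graded algebra homomorphisms $\varphi:\cM\to A(K)$, whose members we call \emph{models} of $f$. This class depends only on the rationalization of $f$, and it is compatible with subdivision and precomposition. We fix a model $\mu:\cM\to A(\cY)$ of the identity.

Suppose that $K$ is a wedge of spheres of dimensions between $2$ and $k$, and let $\omega_j$ be a top-degree form of integral one on the $j$-th sphere. Together with $1$, these forms span a quasi-isomorphic subalgebra of $A(K)$ in which $\omega_i\omega_j=0$. So the map with components $\beta_j\in\pi_*(\cY)$ has the model given on generators by
\begin{equation}\label{eq:wedge}
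v\longmapsto\sum_jv(\beta_j)\,\omega_j,
\end{equation}
where $v(\beta)=0$ if the degrees differ. Likewise, for $2\le d\le k$, any homomorphism $\psi:\cM\to A(S^d)$ is homotopic to $v\mapsto v([\psi])\,\omega$ for a unique $[\psi]\in\pi_d(\cY)\otimes\R$. The homotopy is built one generator at a time from products and fixed linear operators, so $[\psi]$ depends polynomially on $\psi$.

If a finite group $G$ acts simplicially on $\cY$, we use the equivariant form of $\cM$ described in Section~\ref{sec:shadow}. Each $R\in G$ then acts by an automorphism $R^*$ whose restriction to $V_j$ is the transpose of $R_*$, and $\varphi\circ R^*$ models $R\circ f$.

Fix a basis of each $V_j$ and order the vertices of $K$. Let $\|\varphi\|$ be the largest absolute value of a coefficient of $\varphi(v)|_\sigma$, where $v$ is a basis vector and $\sigma$ is a simplex identified with the standard one. Define $\|\varphi-\varphi'\|$ in the same way. We call $\varphi$ \emph{$b$-bounded} if these forms have polynomial degree at most $b$ and $\|\varphi\|\le b$. Note that a fixed $j$-form in $A(K_1)$ has coefficients $O(\nu^{-j})$ on $K_\nu$.

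The Hellinger distance between probability measures with densities $p,p'$ is defined by $\hel^2=\int(\sqrt p-\sqrt{p'})^2$. It dominates the total variation distance and does not increase under measurable maps, and $\hel^2$ is subadditive over product measures \cite[Ch.~2]{Tsy}.

\begin{lem}[\bf Random Shadowing Lemma]\label{lem:shadow}
Fix $\cY$, $G$, $k$ and $b$. Let $K$ be a finite ordered simplicial complex of dimension at most $k$ with unit edges. To each map $f:|K|\to\cY$ and each $b$-bounded model $\varphi$ of $f$ one can assign a random map $\mathbf S(f,\varphi):|K|\to\cY$ with the following properties.
\begin{enumerate}
\item It is almost surely homotopic to $f$ and $C$-Lipschitz on each simplex, where $C=C(\cY,G,k,b)$.
\item Its restrictions to pairwise disjoint contractible subcomplexes are independent. The law $\sP_B(\varphi)$ of its restriction to such a subcomplex $B$ depends only on $\varphi|_B$, and not on $f$.
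\item $\sP_B(\varphi\circ R^*)=R_*\sP_B(\varphi)$ for all $R\in G$.
\item For $b$-bounded models $\varphi,\varphi'$ of any two maps, $\hel(\sP_B(\varphi),\sP_B(\varphi'))\le C'\|\varphi-\varphi'\|$, where $C'$ depends only on $\cY,G,k,b$ and the number of simplices of $B$.
\end{enumerate}
\end{lem}

The existence of one map satisfying (1) is a case of Manin's theorem \cite{Manin}. Our lower bounds depend on the other three properties.

\section{Recovering Periods from Samples}\label{sec:upper}

This section proves the upper bounds. We work with the following assumptions and choices.

\begin{itemize}
\item[\bf Tgt:] The target is $(s-1)$-connected with $s\ge2$. The integer $m\ge1$ is at least the length of $\pi_d(\cY)$, and it satisfies $m(s-1)\le d-1$ and $k>2(d+m-1)$.
\item[\bf Lab:] Choose $\epsilon>0$ and a Borel map $\lab$ from $\cY$ to its vertex set so that the $\epsilon$-ball about each $y\in\cY$ lies in the open star of $\lab(y)$.
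\item[\bf Cel:] Set $\nu=\lceil C_0\kappa\rceil$ for a large constant $C_0$. Partition $\cX$ into the Voronoi \emph{cells} $Q$ of a maximal $1/\nu$-separated set. Each has diameter at most $2/\nu$ and volume at least $c\nu^{-k}$.
\item[\bf Smp:] The number of sample points is Poisson with mean $\lambda\nu^k$, where $0<\lambda\le1$.
\item[\bf Sph:] Represent $\xi$ by a smooth map $S^d\to\cX$, and let $L$ be the $\nu$-fold edgewise subdivision of a fixed smooth triangulation of $S^d$.
\end{itemize}

Let $o_Q$ be the indicator that $Q$ contains a sample point. These variables are independent, with known means $p_Q\ge c\lambda$. Let $x_Q$ be the first sample point in $Q$. If $Q$ is empty, let $x_Q$ be an unobserved independent uniform point of $Q$. The \emph{labels} $y_Q=\lab(f(x_Q))$ are then independent of the family $(o_Q)$, and we condition on them from now on.

Let $M$ be uniformly distributed in a small ball about $0$ in the space of affine maps $\R^{d+1}\to\R^D$. With $\pi_\cX$ the nearest point projection onto $\cX$, put
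\[
\xi_M(z)=\pi_\cX(\xi(z)+M(z)).
\]
These maps are uniformly Lipschitz and homotopic to $\xi$. Write $Q_M(z)$ for the cell containing $\xi_M(z)$.

\begin{prop}\label{prop:approx}
For each $M$, the assignment $z\mapsto y_{Q_M(z)}$ on vertices defines a simplicial map $y_M:L\to\cY$ homotopic to $f\circ\xi$.
\end{prop}

\begin{proof}
The map $f\circ\xi_M$ sends the star of $z$ to within $C\kappa/\nu$ of $f(x_{Q_M(z)})$. For large $C_0$ this distance is less than $\epsilon/2$. By {\bf Lab}, $y_M$ is a simplicial approximation to $f\circ\xi_M$.
\end{proof}

\begin{prop}\label{prop:spread}
For all $z,z'\in S^d$ and all cells $Q,Q'$,
\[
\Prb\big(Q_M(z)=Q,\ Q_M(z')=Q'\big)\le C\nu^{-k}(1+\nu|z-z'|)^{-k}.
\]
\end{prop}

\begin{proof}
The vector $U=M(z)$ is bounded and has bounded density. The first event confines it to the $C/\nu$-neighborhood of an affine subspace of codimension $k$, parallel to the normal space of $\cX$ at a point of $Q$. This has probability at most $C\nu^{-k}$.

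If $z\ne z'$, put $U'=(M(z')-M(z))/|z-z'|$. The pair $(U,U')$ is bounded and has bounded density, uniformly in $z,z'$. For fixed $U$, the second event confines $U'$ to the $C/(\nu|z-z'|)$-neighborhood of an affine subspace of codimension $k$. This contributes a further factor $C(\nu|z-z'|)^{-k}$.
\end{proof}

\begin{prop}\label{prop:variance}
Let $T$ be the value of a fixed period on $f_*\xi$. There is a function $\widehat T$ of the sample such that
\[
\|\widehat T-T\|_{L^2}\le C\sum_{u=0}^{m-1}\nu^{d+u-k/2}\lambda^{-q_u/2},\qquad q_u=d-1+2m-u(s+1).
\]
\end{prop}

\begin{proof}
By Proposition~\ref{prop:approx}, $T$ can be computed from any $y_M$. On a $d$-simplex $\sigma$ of $L$, naturality and multilinearity give
\[
y_M^*W_j(c_1,\dots,c_j)=\sum_{\tau_1,\dots,\tau_j\subset\sigma}\ \prod_ic_i(y_M\tau_i)\ W_j(1_{\tau_1},\dots,1_{\tau_j}),
\]
where $\dim\tau_i=\deg c_i$ and $1_\tau$ is the elementary cochain of $\tau$. The last form is one of finitely many forms on the standard simplex, so in the round metric it has size $O(\nu^e)$, where $e$ is its degree.

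By Lemma~\ref{lem:words}, $T$ is therefore the sum of a bounded number of terms
\begin{equation}\label{eq:term}
\int_{S^{d-1}\times\Delta^r}H(\theta,t)\ \E_M\Big[\prod_{i=1}^\ell c_i(y_M\tau_i)\Big]\,d\theta\,dt,\qquad |H|\le C\nu^{d-1+r}.
\end{equation}
Here $\tau_i=\tau_i(\theta,t)$ is a $d_i$-face of the simplex containing $z_{p(i)}(\theta,t)$, and $p(i)$ is the group containing $c_i$. Neither $H$ nor the $\tau_i$ depend on $f$ or $M$.

Let $Z$ be the set of vertices of $\tau_1,\dots,\tau_\ell$. Define $\widehat T$ by inserting the factor
\[
\prod_{Q\in Q_M(Z)}\frac{o_Q}{p_Q}
\]
inside the expectation in each term \eqref{eq:term}. This factor vanishes unless all the labels involved are observed, so $\widehat T$ is a function of the sample.

For a set $S$ of cells put $\zeta_S=\prod_{Q\in S}(o_Q/p_Q-1)$. These variables are pairwise orthogonal, with $\E\zeta_S^2\le(C/\lambda)^{\#S}$. The inserted factor equals $1+\sum\zeta_S$, summed over nonempty $S\subset Q_M(Z)$. So for fixed $(\theta,t)$ the error in the integrand is $\sum_{S\ne\emptyset} w_S\zeta_S$, where
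\[
|w_S|\le C\nu^{d-1+r}\sum_{\emptyset\neq Z'\subset Z}\Prb(Q_M(Z')=S).
\]
By orthogonality, and since the probabilities sum to one for each $Z'$, its $L^2$ norm is at most
\begin{equation}\label{eq:pointwise}
C\nu^{d-1+r}\sum_{\emptyset\neq Z'\subset Z}\lambda^{-\#Z'/2}\max_S\Prb(Q_M(Z')=S)^{1/2}.
\end{equation}

Given $Z'$, let $J$ be the set of $i$ for which $\tau_i$ meets $Z'$, and put $u=\ell-\#J$. Then $0\le u<m$ and
\[
\#Z'\le\sum_{i\in J}(d_i+1)=d-1+2\ell-\sum_{i\notin J}(d_i+1)\le q_u .
\]
Let $j=\#p(J)$. Each group outside $p(J)$ contains an index outside $J$, so $r-j\le u$. Let $\varrho$ be the diameter of $\{t_p:p\in p(J)\}$. Since the $z_p$ lie on one meridian, $Z'$ has diameter at least $c\varrho-C/\nu$. Proposition~\ref{prop:spread} thus bounds the probability in \eqref{eq:pointwise} by $C\nu^{-k}(1+\nu\varrho)^{-k}$. Finally, since $k/2>j-1$,
\[
\int_{\Delta^r}(1+\nu\varrho)^{-k/2}\,dt\le C\nu^{1-j}.
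\]
By Minkowski's integral inequality, each $J$ contributes at most
\[
C\nu^{d+r-j-k/2}\lambda^{-q_u/2}\le C\nu^{d+u-k/2}\lambda^{-q_u/2}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:upper}
Under {\bf Tgt}, every $\xi\in\pi_d(\cX)$ satisfies $N_\xi(\kappa)=O(\kappa^{k-\gamma})$, where
\[
\gamma=\min_{0\le u<m}\ \frac{k-2d-2u}{d-1+2m-u(s+1)}.
\]
\end{prop}

\begin{proof}
By {\bf Tgt}, the numerators are positive and the denominators are at least $s+1$, so $0<\gamma<k$. A basis of periods embeds $\pi_d(\cY)$ modulo torsion as a lattice in Euclidean space. Take $\lambda=C_1\nu^{-\gamma}$. For large $C_1$, Proposition~\ref{prop:variance} and Chebyshev's inequality show that rounding the estimated periods to this lattice returns $f_*\xi$ with probability at least $0.9$. A sample of fixed size $\lceil2\lambda\nu^k\rceil$ supplies the Poisson sample of {\bf Smp} with probability tending to one.
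\end{proof}

If $d=m(s-1)+1$, the denominator is $(m-u)(s+1)$. The fraction is monotone in $u$, and its values at $u=m-1$ and $u=0$ are the two quantities in Theorem~\ref{thm:sharp}. This proves part (1) of that theorem.

For Theorem~\ref{thm:homology}, represent an integral homology class by a simplicial $d$-cycle in $K_1$, and let $L\subset K_\nu$ be its subdivided support. Perturb the inclusion $L\subset\cX$ by a small random translation $M$ followed by $\pi_\cX$. The value of a cocycle $c$ on the image class is then a sum of $O(\nu^d)$ bounded multiples of terms $\E_M\,c(y_M\tau)$, each involving $d+1$ vertices. Weighting them as above and using only the first paragraph of the proof of Proposition~\ref{prop:spread}, we obtain an error of at most $C\nu^{d-k/2}\lambda^{-(d+1)/2}$. So $\lambda=C_1\nu^{-(k-2d)/(d+1)}$ suffices, which is the asserted upper bound.

\subsection*{Robustness to bounded noise}

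Suppose that we observe independent, identically distributed pairs $(x,y)\in\cX\times\cY$, with $x$ uniform and $y$ within $\epsilon/2$ of $f(x)$. The law of the error may be unknown and may depend on $x$. Use $\lab(y)$ in place of $\lab(f(x))$. The labels remain independent of $(o_Q)$, and the proof of Proposition~\ref{prop:approx} has $\epsilon/2$ to spare. All the bounds of this section therefore hold unchanged.

\section{Lower Bounds from Random Shadows}\label{sec:lower}

We use Le Cam's method of comparing two priors \cite[Ch.~2]{Tsy}. The next lemma reduces the comparison to bounded clusters of sample points.

\begin{lem}\label{lem:test}
Fix an invariant $\cI$, an integer $q\ge1$ and constants $C_0,\varepsilon>0$. Suppose that for each large $\nu$ we have a number $\eta=\eta(\nu)\geq 0$ and random $C_0\nu$-Lipschitz maps $\mathbf f,\mathbf f':\cX\to\cY$, on which $\cI$ takes two different constant values. Assume that
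\begin{enumerate}
\item for each of the two maps, the restrictions to contractible subcomplexes of $K_\nu$ at mutual distances greater than $C_0/\nu$ are independent, and
\item for each fixed $R$, large $\nu$, and finite $S\subset\cX$ of diameter at most $R/\nu$, the laws of $\mathbf f|_S$ and $\mathbf f'|_S$ are within Hellinger distance $C(R)\eta$, and are equal if $\#S<q$.
\end{enumerate}
Then for large $\nu$,
\[
N_\cI(C_0\nu)\ge c\,\nu^k\min\{\nu^{-\varepsilon},(\eta^2\nu^k)^{-1/q}\}.
\]
\end{lem}

\begin{proof}
Take $n=\lambda\nu^k$ points with $\lambda\le\nu^{-\varepsilon}$. The expected number of $j$-element subsets of the sample with diameter at most $R/\nu$ is at most $C(R,j)\nu^k\lambda^j$. Fix an integer $j_0>1+k/\varepsilon$, so that this tends to zero for $j=j_0$.

Start with the partition of the sample into singletons. Enclose each block in a subcomplex given by Lemma~\ref{lem:hull}, and merge two blocks whenever their subcomplexes are within distance $C_0/\nu$. Stop if some block reaches $j_0$ points. Every block produced has fewer than $2j_0$ points. By induction on its size, it has diameter at most $R/\nu$ for some $R$ independent of $\nu$. Hence, with probability $1-o(1)$, the process ends with all the subcomplexes more than $C_0/\nu$ apart.

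Condition on sample points for which this happens. By (1), both laws of the observed values are products over the blocks. By (2), their squared Hellinger distance is at most $C\eta^2$ times the number of blocks with at least $q$ points. Averaging over the sample points, we find that the two laws of the data are within total variation distance
\[
o(1)+C(\eta^2\nu^k\lambda^q)^{1/2}.
\]
This is less than $1/3$ when $n$ is below the stated bound with $c$ small. An estimator which is correct with probability $2/3$ for every $C_0\nu$-Lipschitz map would force the distance to be at least $1/3$.
\end{proof}

Suppose that $\cI(f)\ne\cI(f')$, and that $f,f'$ have $b$-bounded models $\varphi,\varphi'$ on $K_\nu$, with $b$ independent of $\nu$. By Lemmas~\ref{lem:hull} and~\ref{lem:shadow}, the maps $\mathbf S(f,\varphi)$ and $\mathbf S(f',\varphi')$ satisfy the hypotheses of Lemma~\ref{lem:test} with $q=1$ and $\eta=\|\varphi-\varphi'\|$. This is all we need in the present section, and $G$ may be taken trivial.

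\begin{proof}[Proof of Theorem~\ref{thm:torsion}]
The two maps share a model on $K_1$. Its restrictions to the $K_\nu$ are uniformly bounded, so we may take $\eta=0$. Thus $N_\cI(\kappa)\ge c_\varepsilon\kappa^{k-\varepsilon}$ for every $\varepsilon>0$.
\end{proof}

For formal targets we use the following result of Berdnikov, Guth and Manin. It is stated there for compact manifolds with boundary, and passes to finite complexes by Lipschitz homotopy equivalence.

\begin{thm}[{\cite[Thm.~3.1]{BGM}}]\label{thm:bgm}
Let $\cY$ be simply connected and formal. For all $p$ in some infinite geometric progression of integers greater than one, there is a map $r_p:\cY\to\cY$ with Lipschitz constant at most $p^{1+o(1)}$ which multiplies each $H_j(\cY;\R)$ by $p^j$.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m$ be the length of $\pi_d(\cY)$. We first check that $a=d+m-1$. Simplicial approximation and \eqref{eq:chen} show that periods of $L$-Lipschitz spheres are $O(L^{d+m-1})$, which gives one inequality.

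By \eqref{eq:EM}, the map $r_p$ acts on $\cP_\ell/\cP_{\ell-1}$ by $p^{d-1+\ell}$. Let $U\ne0$ be the annihilator of $\cP_{m-1}$ in $\pi_d(\cY)\otimes\R$. Then $r_p$ acts on $U$ by the scalar $p^{d+m-1}$, and $U$ is the whole generalized eigenspace for this eigenvalue. In particular $U$ is defined over $\Q$, so some Lipschitz sphere $\beta:S^d\to\cY$ represents a nonzero element of $U$. The spheres $r_p\circ\beta$ give the other inequality.

Part (2) now follows from Proposition~\ref{prop:upper} with $s=2$. Its numerators are at least $k-2a$, and its denominators are at most $d-1+2m=2a-d+1$.

For part (1), note that $d\le k$ because $\xi$ is split. Fix one $p_0$ in the progression and lift $r_{p_0}$ to an endomorphism of $\cM$. By \eqref{eq:EM}, applied in every degree, its eigenvalues on the indecomposables are positive integer powers of $p_0$. The same then holds in every positive degree of $\cM$. Let $\Theta_t$ be multiplication by $t^w$ on the generalized eigenspace of $p_0^w$. These eigenspaces grade $\cM$ compatibly with products and the differential, so $\Theta_t$ is an endomorphism of $\cM$. It depends polynomially on $t$, is the identity at $t=1$, and induces multiplication by $t^a$ on $U$.

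Choose $g:\cX\to S^d$ with $g_*\xi\ne0$, and choose $K_1$ so that $g$ may be taken simplicial. Given $\varepsilon\in(0,1)$, take $p\asymp\nu^{1-\varepsilon}$ in the progression. The map $f=r_p\circ\beta\circ g$ has Lipschitz constant $o(\nu)$, so it has a simplicial approximation $y:K_\nu\to\cY$. Set
\[
\varphi=y^*\mu,\qquad \varphi'=\varphi\circ\Theta_t,\qquad t=(1+p^{-a})^{1/a}.
\]
These homomorphisms are uniformly bounded, and $\eta=\|\varphi-\varphi'\|\le Cp^{-a}$.

Now $\varphi$ is homotopic to $g^*\psi$ with $[\psi]=p^a\beta$. Hence $\varphi'$ is homotopic to $g^*(\psi\circ\Theta_t)$, and $[\psi\circ\Theta_t]=(p^a+1)\beta$. So $\varphi'$ models the map $f'=((p^a+1)\beta)\circ g$, and $f_*\xi\neq f'_*\xi$ rationally. If $k\le2a$, then $\eta^2\nu^k\le C\nu^{2a\varepsilon}$. Lemma~\ref{lem:test} gives $N_\xi(\kappa)\ge c_\varepsilon\kappa^{k-2a\varepsilon}$, and $\varepsilon$ was arbitrary.
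\end{proof}

\section{Concealing Orientations}\label{sec:hide}

To match the upper bounds exactly, we must make small clusters carry no information at all. The geometric fact behind this is that $s$ points of $S^s$ lie on an equator, so they can be rotated onto their mirror images.

\begin{lem}\label{lem:hide}
Let $R$ be a reflection of $S^s$ fixing a base point $*$. There are a constant $C$ and a random $C$-Lipschitz map $\R^D\times S^s\to S^s$, written $(x,y)\mapsto\Gamma_x(y)$, such that
\begin{enumerate}
\item each $\Gamma_x$ fixes $*$ and has degree one,
\item the restrictions of $x\mapsto\Gamma_x$ to sets at mutual distances greater than $C$ are independent, and
\item for any $j\le s$ pairs $(x_l,y_l)$, the tuples $(\Gamma_{x_l}(y_l))_{l\le j}$ and $(\Gamma_{x_l}(Ry_l))_{l\le j}$ have the same law.
\end{enumerate}
\end{lem}

\begin{proof}
We first construct a single random self-map. Attach an interval $[0,1]$ to $S^s$ by identifying $1$ with $*$. Let $P:S^s\to S^s\cup[0,1]$ send the hemisphere about $*$ to the interval by latitude, with $P(*)=0$, and stretch the other hemisphere over $S^s$ along meridians. Then $P$ commutes with $R$, which acts trivially on the interval. For $A\in SO(s+1)$, let $e_A$ be $A$ on the sphere, and on the interval let it be a shortest geodesic from $*$ to $A*$, chosen as a Borel function of $A*$. The maps $h_A=e_A\circ P$ are based, uniformly Lipschitz and of degree one.

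Let $A$ have Haar distribution. Given $y_1,\dots,y_j$ with $j\le s$, let $w_l=P(y_l)$ if this point lies on the sphere, and $w_l=*$ otherwise. Then $h_A(y_l)$ is a function of $Aw_l$, and $h_A(Ry_l)$ is the same function of $ARw_l$. Some reflection $R'$ fixes all the $w_l$. Since $ARw_l=(ARR')w_l$ and $ARR'$ is Haar distributed,
\begin{equation}\label{eq:absorb}
(h_A(y_l))_l\ \text{ and }\ (h_A(Ry_l))_l\ \text{ have the same law.}
\end{equation}

By the Arzel\`a--Ascoli theorem, each $h_A$ is within uniform distance $1/2$ of one of finitely many of these maps. Follow the geodesic homotopy to the first such map, and then a fixed based Lipschitz homotopy to the identity. This gives a random, uniformly Lipschitz, based homotopy $(h^t)$ with $h^0=\mathrm{id}$ and $h^1=h_A$. With probability $1/2$, replace it by $(Rh^tR)$. Its law is now invariant under conjugation by $R$, and $h^1$ still satisfies \eqref{eq:absorb}.

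Put $N=sD+1$. For $1\le i\le N$, tile $\R^D$ by unit cubes shifted by $\frac iN(1,\dots,1)$. Let $\chi_i(x)$ be the minimum of $1$ and $3N$ times the distance from $x$ to the walls of this tiling. Give each cube of each tiling an independent copy of $(h^t)$, and set $\Gamma^i_x=h^{\chi_i(x)}$, using the copy of the cube containing $x$. Define
\[
\Gamma_x=\Gamma^N_x\circ\dots\circ\Gamma^1_x.
\]
The Lipschitz bound, (1) and (2) are immediate.

For (3), each coordinate of each $x_l$ is within $1/(3N)$ of $i/N+\Z$ for at most one $i$. So there is an $i$ with $\chi_i(x_l)=1$ for all $l$. By conjugation invariance, $R$ can be moved past the first $i-1$ layers without changing the joint law. Conditionally on those layers, \eqref{eq:absorb} removes $R$ at layer $i$, independently in each cube. The later layers are independent of the earlier ones, so they preserve equality of laws.
\end{proof}

Let $W=S^{d_1}\vee\dots\vee S^{d_m}$ with all $d_i\ge2$. Let $w\in\pi_d(W)$ be an iterated Whitehead product in which each inclusion $S^{d_i}\to W$ occurs exactly once. Let $w_J$ be a sub-bracket of $w$, involving the spheres indexed by $J$. We allow $w_J$ to be a single inclusion or $w$ itself.

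\begin{prop}\label{prop:whitehead}
Suppose that $\cI(\alpha\circ w\circ g)\neq\cI(\alpha\circ(-w)\circ g)$ for some maps $g:\cX\to S^d$ and $\alpha:W\to\cY$. Put
\[
q=\sum_{i\in J}(d_i+1),\qquad\gamma_J=\frac{k-2(d+m-\#J)}{q}.
\]
If $\gamma_J>0$, then $N_\cI(\kappa)\ge c\kappa^{k-\gamma_J}$. Otherwise $N_\cI(\kappa)=\kappa^{k+o(1)}$.
\end{prop}

\begin{proof}
The hypothesis forces $d\le k$. We may take $\alpha$ Lipschitz. We apply Lemma~\ref{lem:shadow} with target $W$, where $G$ is generated by reflections $R_i$ of the spheres $S^{d_i}$ fixing the base point. Thus $\cM$ denotes the model of $W$ in this proof.

\emph{Two nearby models.} Let $\beta_0=w_J$, and let $\beta_1,\dots,\beta_u$ be the inclusions of the spheres outside $J$, so that $u=m-\#J$. Write $e_j$ for the degree of $\beta_j$; then $\sum e_j=d+u$. We have $w=(\bigvee\beta_j)\circ w'$, where $w':S^d\to\bigvee S^{e_j}$ is a bracket using each inclusion once. Choose triangulations so that $w'$ and $g$ may be taken simplicial. For $t\in\R^{u+1}$ define $\psi_t:\cM\to A(S^d)$ on generators by
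\[
\psi_t(v)=\sum_{j=0}^u t_j\,v(\beta_j)\,w'^*\omega_j .
\]
This is a homomorphism, because the differential of $\cM$ is decomposable and products of the $\omega_j$ vanish. For integer $t$, formula \eqref{eq:wedge} and multilinearity of Whitehead products give $[\psi_t]=t_0\cdots t_u\,w$. Both sides are polynomial in $t$, so the identity holds for all real $t$. Take
\[
t_j=\nu^{e_j}\quad(j\ge1),\qquad t_0=\nu^{-(e_1+\dots+e_u)}.
\]
Then $\varphi=g^*\psi_t$ is a model of $w\circ g$ which is uniformly bounded on $K_\nu$. Its term with $j=0$ has norm $O(\nu^{-d-u})$.

Let $\varphi'$ be obtained by changing the sign of $t_0$. For \emph{every} $i\in J$, the reflection $R_i$ negates $\beta_0$ and fixes the other $\beta_j$. Hence
\begin{equation}\label{eq:flip}
\varphi'=\varphi\circ R_i^*\quad\text{for all }i\in J,\qquad\|\varphi-\varphi'\|\le C\nu^{-d-u},
\end{equation}
and $\varphi'$ models $(-w)\circ g$.

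\emph{Two priors.} Let $\mathbf S,\mathbf S':\cX\to W$ be the corresponding random shadows. Apply Lemma~\ref{lem:hide} independently to each sphere of $W$, and wedge the results to obtain $\Gamma_x:W\to W$. Define
\[
\mathbf f(x)=\alpha\big(\Gamma_{\nu x}(\mathbf S(x))\big),\qquad \mathbf f'(x)=\alpha\big(\Gamma_{\nu x}(\mathbf S'(x))\big),
\]
with $\Gamma$ independent of the shadows. Since $\R^D$ is contractible, the family $\Gamma$ is homotopic to the constant family of identity maps. So $\mathbf f$ and $\mathbf f'$ are $O(\nu)$-Lipschitz maps in the two given homotopy classes. The independence and Hellinger hypotheses of Lemma~\ref{lem:test} hold with $\eta=\nu^{-d-u}$.

\emph{Small clusters.} It remains to treat a set $S$ of diameter $O(1/\nu)$ with $\#S<q$. Let $\sP$ and $\sP'$ be the laws of $\mathbf S|_S$ and $\mathbf S'|_S$ on $W^S$. By Lemma~\ref{lem:hull}, \eqref{eq:flip} and Lemma~\ref{lem:shadow}(3), we have $\sP'=(R_i)_*\sP$ for all $i\in J$.

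For each point of $W^S$ there is an $i\in J$ such that at most $d_i$ of its coordinates lie in $S^{d_i}\setminus\{*\}$. Partition $W^S$ into $G$-invariant sets $\Omega_i$ according to the least such $i$. Then $\sP'|_{\Omega_i}=(R_i)_*(\sP|_{\Omega_i})$. By Lemma~\ref{lem:hide}(3), a point of $\Omega_i$ and its image under $R_i$ yield the same law once $\Gamma$ is applied. Summing over $i$ shows that $\mathbf f|_S$ and $\mathbf f'|_S$ have the same law.

Now $(\eta^2\nu^k)^{-1/q}=\nu^{-\gamma_J}$. Apply Lemma~\ref{lem:test} with $\varepsilon=\gamma_J$ if this is positive, and with arbitrarily small $\varepsilon$ otherwise.
\end{proof}

To prove Theorem~\ref{thm:sharp}(2), take all $d_i=s$. Choose $\alpha$ so that $\alpha_*w$ has infinite order, and $g$ so that $g_*\xi\ne0$. The two maps in Proposition~\ref{prop:whitehead} then send $\xi$ to opposite nonzero rational classes. A singleton $J$ gives $\gamma_J=(k-2ms)/(s+1)$, and the full bracket gives $\gamma_J=(k-2d)/(m(s+1))$. The smaller of these is $\gamma$, so the bounds match part (1).

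The lower bounds in Theorem~\ref{thm:homology} are the case $m=1$, with $W=S^d$ and $w$ the identity.

\section{A Proof of the Random Shadowing Lemma}\label{sec:shadow}

We build the random map one Postnikov stage at a time, together with a homotopy from its pulled-back forms to $\varphi$. At each stage we average over a compact torus of choices. Over a contractible subcomplex this averaging erases all dependence on the global homotopy class.

\subsection{General Considerations}

Write $\pi_j=\pi_j(\cY)$ and $E_j=\pi_j\otimes\R$, and denote the map $\pi_j\to E_j$ by a bar. Cochains are normalized, and $I=[0,1]$.

We use the equivariant Postnikov tower of $\cY\times EG$; see \cite[\S3]{CKV}. It consists of Kan complexes $P_1,\dots,P_k$ with free $G$-actions. Here $P_1=EG$, so a simplicial map $K\to P_1$ is an arbitrary labelling of the vertices by elements of $G$. For $j\ge2$ there is an equivariant cocycle $\sk_j\in Z^{j+1}(P_{j-1};\pi_j)$, and the lifts of a simplicial map $F:K\to P_{j-1}$ to $P_j$ are exactly the cochains $c\in C^j(K;\pi_j)$ with $\delta c=F^*\sk_j$. The cochain $c$ is the pullback of a tautological equivariant cochain $\mathsf c_j$ on $P_j$.

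The equivariant map $\cY\times|EG|\to|P_k|$ is $(k+1)$-connected, so it has an equivariant section up to homotopy over the $k$-skeleton. Projecting to $\cY$ gives an equivariant map $\iota$ from that skeleton to $\cY$, which we may take Lipschitz on each simplex. For $\dim K\le k$, the assignment $F\mapsto\iota\circ|F|$ is a bijection from homotopy classes of simplicial maps $K\to P_k$ to $[|K|,\cY]$.

The usual construction of the minimal model from a Postnikov tower \cite{GM} gives compatible quasi-isomorphisms $\sm:\cM_j\to A(P_j)$, where $\cM_j=\Lambda(V_2\oplus\dots\oplus V_j)$. For $v\in V_j$ one chooses a closed element $dv\in\cM_{j-1}$, a cochain $e(v)\in C^j(P_{j-1};\R)$ and a primitive $\sm(v)$ of $\sm(dv)$ on $P_j$ so that, as cochains,
\begin{equation}\label{eq:hirsch}
\textstyle\int\sm(dv)=v\circ\sk_j+\delta e(v),\qquad\int\sm(v)=v\circ\mathsf c_j+e(v).
\end{equation}
This is possible because integration is a surjective quasi-isomorphism. We make the choices linear in $v$ and, by averaging, equivariant. A homomorphism $\varphi$ models $\iota\circ|F|$ exactly when it is homotopic to $F^*\sm$.

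\begin{defn}
A \emph{$j$-shadow} of $\varphi$ on $K$ is a pair $(F,\Phi)$, where $F:K\to P_j$ is simplicial and $\Phi:\cM_j\to A(I)\otimes A(K)$ is a homotopy from $F^*\sm$ to $\varphi|_{\cM_j}$. A \emph{concordance} between two $j$-shadows is a $j$-shadow of the pullback of $\varphi$ to $K\times\Delta^1$ which restricts to them at the two ends.
\end{defn}

Fix a $(j-1)$-shadow $(F,\Phi)$, where $j\ge2$. Define $\vartheta\in C^j(K;E_j)$ by
\begin{equation}\label{eq:theta}
v(\vartheta(\sigma))=\int_\sigma\varphi(v)-e(v)(F\sigma)-\int_{I\times\sigma}\Phi(dv)\qquad(v\in V_j).
\end{equation}
Apply Stokes' theorem to the closed form $\Phi(dv)$ on prisms over $(j+1)$-simplices. Together with \eqref{eq:hirsch}, this gives
\begin{equation}\label{eq:dtheta}
\delta\vartheta=\overline{F^*\sk_j}.
\end{equation}

An extension of $(F,\Phi)$ to a $j$-shadow has \emph{coordinates} $(c,u)$. Here $c\in C^j(K;\pi_j)$ describes the lift of $F$, and $u\in C^{j-1}(K;E_j)$ is defined by $v(u(\tau))=\int_{I\times\tau}\Phi(v)$. By Stokes' theorem for $\Phi(v)$ and \eqref{eq:hirsch}, they satisfy
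\begin{equation}\label{eq:coords}
\delta c=F^*\sk_j,\qquad\bar c+\delta u=\vartheta .
\end{equation}

\begin{lem}\label{lem:extend}
Every solution of \eqref{eq:coords} gives the coordinates of an extension. If an extension with these coordinates is already given over a subcomplex, it can be kept there.
\end{lem}

\begin{proof}
The cochain $c$ gives the lift of $F$. For each basis vector $v\in V_j$, we define $\Phi(v)$ on $I\times\sigma$ by induction on $\dim\sigma$. It is already prescribed on the boundary of this prism, and we extend it to some polynomial form $\omega$. Then $\Phi(dv)-d\omega$ is a closed $(j+1)$-form vanishing on the boundary.

The cohomology of the forms vanishing on the boundary is concentrated in the top degree, where integration identifies it with $\R$. So there is an obstruction only when $\dim\sigma=j$, and it vanishes by the second equation of \eqref{eq:coords}. Add to $\omega$ a primitive of $\Phi(dv)-d\omega$ vanishing on the boundary. If $\dim\sigma=j-1$, also add a multiple of the volume form of the prism, so that the integral becomes $v(u(\sigma))$.
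\end{proof}

Each step of this proof can be performed by a linear operator fixed in advance for each $j$ and $\dim\sigma$. When nothing is prescribed, we call the result the \emph{standard extension}. On $I\times\sigma$, its form $\Phi(v)$ is a fixed linear function of the restrictions of $\varphi(v)$, $\Phi(dv)$, $v\circ u$ and the pullback of $\sm(v)$. In particular, the standard extension commutes with restriction to subcomplexes. It also commutes with the action $(F,\Phi)\mapsto(R\circ F,\Phi\circ R^*)$, which carries shadows of $\varphi$ to shadows of $\varphi\circ R^*$.

\begin{lem}\label{lem:concord}
\hfill
\begin{enumerate}
\item Given a concordance of $(j-1)$-shadows, any extension of its initial end to a $j$-shadow extends over the whole concordance.
\item Two extensions of the same $(j-1)$-shadow are concordant if their coordinates have the form $(c,u)$ and
\begin{equation}\label{eq:move}
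(c+\delta\alpha,\ u-\bar\alpha+\delta\beta),\qquad\alpha\in C^{j-1}(K;\pi_j),\quad\beta\in C^{j-2}(K;E_j).
\end{equation}
\item If $K$ is contractible, any two solutions of \eqref{eq:coords} are related by \eqref{eq:move}.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The pair $(K\times\Delta^1,K\times0)$ has no cohomology. So $c$ extends to a solution of the first equation of \eqref{eq:coords}. By \eqref{eq:dtheta}, $\vartheta-\bar c$ is then a cocycle, so $u$ extends to a solution of the second. Apply Lemma~\ref{lem:extend}.

(2) Pull the $(j-1)$-shadow and $(c,u)$ back to $K\times\Delta^1$. Modify the solution by \eqref{eq:move}, with $\alpha$ and $\beta$ placed on $K\times1$ and extended by zero. Apply Lemma~\ref{lem:extend} relative to both ends.

(3) Given solutions $(c,u)$ and $(c',u')$, write $c'-c=\delta\alpha$. Then $u'-u+\bar\alpha$ is a cocycle of degree $j-1\ge1$, and hence a coboundary.
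\end{proof}

\subsection{Specific Considerations}

Choose a smooth, compactly supported, $G$-invariant function $\chi\ge0$ on $E_j$ which is positive on the closure of a bounded fundamental domain for the lattice $\bar\pi_j$. Set
\[
\rho_j(x)=\frac{\chi(x)^2}{\sum_{z\in\pi_j}\chi(x-\bar z)^2}.
\]
Then $\sqrt{\rho_j}$ is smooth with compact support, and $\sum_{z\in\pi_j}\rho_j(x-\bar z)=1$ for all $x$. The sums run over all of $\pi_j$, including its torsion.

Given a solution $(c^0,u^0)$ of \eqref{eq:coords}, we \emph{randomize} it in two steps.
\begin{itemize}
\item Choose the values of $\beta\in C^{j-2}(K;E_j)$ independently and uniformly in the fundamental domain.
\item Given $\beta$, choose the values of $\alpha\in C^{j-1}(K;\pi_j)$ independently, taking $\alpha(\tau)=z$ with probability $\rho_j\big(u^0(\tau)+\delta\beta(\tau)-\bar z\big)$.
\end{itemize}
The output is the solution $(c,u)=(c^0+\delta\alpha,\ u^0-\bar\alpha+\delta\beta)$. All values of $u$ lie in the support of $\rho_j$.

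\begin{prop}\label{prop:invariant}
The law of the output does not depend on the fundamental domain, and it is unchanged if $(c^0,u^0)$ is modified by \eqref{eq:move}.
\end{prop}

\begin{proof}
Let $\mathsf R(c^0,u^0+\delta\beta)$ be the conditional law of the output given $\beta$. Translating $\alpha$ shows that $\mathsf R(c+\delta\alpha',u-\bar\alpha')=\mathsf R(c,u)$ for each $\alpha'\in C^{j-1}(K;\pi_j)$. Taking $\alpha'$ to be a coboundary shows that $\mathsf R(c^0,u^0+\delta\beta)$ depends only on the class of $\beta$ in the torus $C^{j-2}(K;E_j/\bar\pi_j)$. This class has Haar distribution, which is invariant under translation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shadow}]
Since $\varphi$ models $f$, there is a $k$-shadow $(F^\circ,\Phi^\circ)$ with $\iota\circ|F^\circ|\simeq f$. We construct random $j$-shadows $(F_j,\Phi_j)$, each with a chain of $j$ concordances leading to it from the truncation of $(F^\circ,\Phi^\circ)$.

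For $j=1$, label the vertices by independent uniform elements of $G$. Any two $1$-shadows are concordant. Given stage $j-1$, lift its chain by Lemma~\ref{lem:concord}(1), starting from the $j$-th truncation of $(F^\circ,\Phi^\circ)$. The lifted chain ends at an extension of $(F_{j-1},\Phi_{j-1})$. Randomize its coordinates $(c^0,u^0)$ to obtain $(c_j,u_j)$, and let $(F_j,\Phi_j)$ be the standard extension with these coordinates. Lemma~\ref{lem:concord}(2) adds one concordance to the chain. All auxiliary choices are made by linear operators or from countable sets, so the construction is measurable. Define
\[
\mathbf S(f,\varphi)=\iota\circ|F_k|.
\]

(1) The chain of concordances shows that $F_k$ is homotopic to $F^\circ$. We claim that $F_j$ takes values in a finite simplicial subset of $P_j$, and that on each prism the values of $\Phi_j$ on basis generators have bounded polynomial degree and bounded coefficients. The subset and the bounds depend only on $\cY,G,k,b$.

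This is clear for $j=1$. If it holds for $j-1$, then $\vartheta$ is bounded by \eqref{eq:theta}. The cochain $u_j$ is bounded by construction, and so $\bar c_j=\vartheta-\delta u_j$ is bounded. The torsion of $\pi_j$ is finite, so $c_j$ takes values in a fixed finite set. This proves the claim for $F_j$. The inputs to the standard extension are now bounded in fixed finite-dimensional spaces, which proves it for $\Phi_j$. Since $\iota$ is Lipschitz on each of finitely many simplices, (1) follows.

(2) Condition on the first $j-1$ stages. Over a subcomplex $B$, stage $j$ is obtained by randomizing $(c^0,u^0)|_B$ and taking the standard extension. This uses only the random choices attached to simplices of $B$, so the results over disjoint subcomplexes are conditionally independent.

Suppose that $B$ is contractible. By Lemma~\ref{lem:concord}(3) and Proposition~\ref{prop:invariant}, we may replace $(c^0,u^0)|_B$ by \emph{any} solution of \eqref{eq:coords} on $B$ without changing the conditional law. That law therefore depends only on the restrictions to $B$ of $\varphi$ and $(F_{j-1},\Phi_{j-1})$. Assertion (2) follows by induction on $j$.

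(3) The law of the first stage is $G$-invariant. The equations \eqref{eq:coords}, the functions $\rho_j$, the Haar measures and the standard extension all commute with $G$. So do the conditional laws just described, and so does $\iota$.

(4) We use the freedom found in (2) to run the construction on $B$ with convenient initial solutions. Let $c^0$ be a primitive of $F_{j-1}^*\sk_j$, chosen as a function of $F_{j-1}$ alone. Let $u^0=\delta^{-1}(\vartheta-\bar c^0)$, where $\delta^{-1}$ is a fixed linear operator which sends each $j$-cocycle on $B$ to a primitive. This solves \eqref{eq:coords}, by \eqref{eq:dtheta}.

The random choices now consist of a discrete part $(F_1,\alpha_2,\dots,\alpha_k)$ and a continuous part $(\beta_2,\dots,\beta_k)$. The map $F_k$ is a function of the discrete part, and this function does not involve $\varphi$. Take as reference measure the uniform measure for $F_1$ and the $\beta_j$, and counting measure for the $\alpha_j$. The joint density of the choices is then
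\[
p_\varphi=\prod_{j=2}^k\ \prod_{\tau}\rho_j(u_j(\tau)),
\]
where $\tau$ ranges over the $(j-1)$-simplices of $B$.

Suppose that $p_\varphi\ne0$ for some $b$-bounded $\varphi$. The bounds in (1) then show that $u^0$ and $u_j$, and hence $\bar\alpha_j$, are bounded at every stage. So the discrete part lies in a finite set which does not depend on $\varphi$.

Fix an element of this finite set. Each $u_j$ is obtained from $\varphi$ and the $\beta_i$ by products and fixed affine operations, so it is a polynomial in their coefficients. Since the $\sqrt{\rho_j}$ are bounded and Lipschitz,
\[
|\sqrt{p_\varphi}-\sqrt{p_{\varphi'}}|\le C\|\varphi-\varphi'\|
\]
for $b$-bounded $\varphi$ and $\varphi'$. Both densities vanish outside a fixed set of finite measure. Integrating bounds the Hellinger distance between the laws of the choices, and therefore between the laws of $\iota\circ|F_k|$ on $B$. Finally, there are only finitely many ordered complexes with a given number of simplices, so the constant is uniform as stated.
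\end{proof}

\end{document}
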